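\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathcal B}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{On navigation over curved surfaces of supra-linear area\\ in dense networks of grid and place cells with Gaussian charts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dense networks of grid and place cells have been proposed as a way to navigate on general surfaces with a supra-linear number of stored locations. With independent charts, however, each location is a separate memory and the surface itself is not an attractor. We show that it becomes one when the charts are Gaussian and suitably correlated in space. We consider $N$ binary grid cells, with the four-body interactions left by integrating out the place cells. The surface is any closed surface in $\R^3$, of any genus, whose area is at most $\alpha N^3$ and whose radii of curvature exceed a large constant, in units of the width of a place field.

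For a projection variant of the Hebb rule, we prove that all positions have the same free energy per neuron as $N\to\infty$. This holds at every fixed load and temperature and needs no symmetry of the surface. At a fixed low temperature and small load, Glauber dynamics restores a perturbed bump of activity, keeps it for an exponentially long time, and moves it at the velocity prescribed by a slow input, up to explicit errors. The spontaneous drift is $O(\alpha^{1/6})$. The plain Hebb rule obeys the same dynamical bounds, with an extra error that vanishes with the curvature and the spacing of the place cells. For these charts, no four-body couplings can keep the stored patterns approximately stable on an area of larger order than $N^3$. A variant without velocity input realizes the topology of every compact triangulated manifold.
\end{abstract}

\section{Introduction}

Hippocampal place cells represent the position of an animal by a localized bump of activity. In attractor models the bump can rest anywhere on a map and is displaced by velocity signals \cite{Zhang}. The standard statistical-mechanical model, due to Battaglia and Treves \cite{BT}, has pairwise couplings and stores a number of maps proportional to the number $N$ of neurons. Its developments treat interference between maps, optimal couplings and general kernels \cite{MR,BM,HFN}. In these theories the continuity of the attractor typically comes from a symmetry of the map, which is a sphere or a flat torus. Training or designing the couplings gives approximate attractors in more general settings \cite{DR,CCF}, and multi-field codes improve their resolution \cite{Cot}.

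Barra, Centonze, Marra Solazzo and Tantari \cite{BCMT} proposed a two-layer network in which each place cell is coupled to pairs of grid cells. Integrating out the place cells gives four-body interactions, and their replica-symmetric analysis predicts that order $N^3$ charts can be stored. Their goal is recognition and navigation on general surfaces in three-dimensional space. Their charts are independent, so each place cell has its own attractor and the environment is a discrete set of bins. Navigation is simulated on a flat periodic lattice. This leaves open whether such a network can hold a curved surface of supra-linear area as \emph{one continuous attractor}, and move along it.

We prove that it can, once the charts are drawn as values of a Gaussian random field on the surface. There are three ingredients.

First, with Gaussian charts the entropy of a retrieval state depends only on the length of its overlap vector $x$. The preferred directions are therefore the maximizers, on the unit sphere, of the polynomial $Q(x)$ that defines the energy. This hidden rotation invariance is known for pairwise networks of low rank, where it produces spheres \cite{BEN,Bei}. Gaussian tuning curves have also been used to model place fields and disordered ring attractors \cite{MSB,CAS}.

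Second, the maximizers of a quartic can contain any surface, up to a phase. We embed the surface by holomorphic sections of a line bundle, and apply the projection rule of \cite{PGD} to $x\otimes x$. The underlying facts are classical: projective varieties can be cut out by quadrics \cite{Mum,Lic}, and coherent states maximize the $L^4$ norm in the plane \cite{Car}. We need, and prove, a version whose constants do not depend on the area or the genus.

Third, the overlap vector has order $N^3$ components, so the flow equations for finitely many patterns \cite{CR} do not apply. Newman \cite{New} established energy barriers around independent binary patterns at this load. We prove a dynamical statement that allows correlated Gaussian charts (Theorem \ref{thm:closure}): from \emph{every} initial configuration, the network follows the zero-load flow equation with an error $O(\alpha^{1/6})$. The exponent $3$ appears because the relevant norm is $L^6$. On an area $A$, the interference has $L^6$ norm of order $A^{1/6}/\sqrt N$.

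We know of no earlier proof that a network stores surfaces of arbitrary genus and supra-linear area as continuous attractors. Section 2 states the results and the appendices prove them.

\section{The network: from its definition to its capabilities}

We keep the architecture of \cite{BCMT} and depart from that work in four ways. The grid cells enter through their centered activities $\sigma_i=2s_i-1\in\{-1,1\}$. The charts are correlated Gaussian vectors. The place cells are fast, so they are integrated out in the dynamics as well as in the statics. Finally, velocity acts through antisymmetric couplings.

\subsection{Recognition: two layers of cells and one surface}

Lengths are measured in units of the width of a place field. A smooth closed connected surface $\M\subset\R^3$ is \emph{$\ell$-regular} if its principal curvatures are at most $1/\ell$ in absolute value. We write $A$ for its area and $d$ for its geodesic distance. The surface may depend on $N$, and its genus may grow in proportion to $A$.

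The metric and an orientation make $\M$ a Riemann surface. Choose a holomorphic line bundle $\mathcal L$ of degree $\lceil A/\pi\rceil$, with a Hermitian metric of constant curvature. Let $V$ be its space of holomorphic sections. We regard $V$ as a real Euclidean space, with $x\cdot x'=\mathrm{Re}\langle x,x'\rangle_{L^2}$ and norm $|x|$. The $L^q$ norm is written $\|x\|_q$. Each value $x(y)$ is a vector in a Euclidean plane.

\begin{definition}[Charts and coherent states]
The tuning curves $\eta_1,\dots,\eta_N$ are independent standard Gaussian vectors of $V$. The anchors $y_1,\dots,y_K$ form a maximal $\rho$-separated subset of $\M$, with Voronoi areas $w_\mu$. The charts and the overlaps are
\[
\eta_i^\mu=\eta_i(y_\mu),\qquad x=\frac1N\sum_{i=1}^N\sigma_i\eta_i,\qquad x_\mu=x(y_\mu).
\]
A coherent state at $y$ is a unit vector of $V$ orthogonal to all sections that vanish at $y$. The set of all coherent states is $\X$.
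\end{definition}

Throughout, $\ell$ is large and $\rho$ is small, so that $K\asymp A/\rho^2$. The coherent states at $y$ form a circle, which plays the role of the hidden ring of \cite{BCMT}. Each of them is a bump centered at $y$, with $|\phi(y')|^2\approx\pi^{-1}e^{-d(y,y')^2}$.

Place cells $z_\mu$ read quadratic functions $\zeta_\mu(x)$, and so are coupled to pairs of grid cells:
\[
\mathcal H(\sigma,z)=\frac12\sum_\mu|z_\mu|^2-\sqrt{2N}\sum_\mu z_\mu\cdot\zeta_\mu(x).
\]
Integrating them out leaves the energy $-NQ(x)$, where $Q=\sum_\mu|\zeta_\mu|^2$.

To define the couplings, let $V_2$ be the space of holomorphic sections of $\mathcal L^2$. Define the multiplication map $m:V\otimes_{\mathbb C}V\to V_2$ and two operators $S,F$ on $V_2$ by
\[
m(x\otimes x')=\sqrt{2\pi}\,xx',\qquad S=mm^*,\qquad \langle Ff,f\rangle=\sum_\mu w_\mu|f(y_\mu)|^2 .
\]
Appendix Zero shows that both are close to the identity.

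\begin{definition}[Learning rules]
The Hebb rule and the projection rule are, respectively,
\begin{align*}
\zeta_\mu&=\sqrt{2\pi w_\mu}\,|x_\mu|^2, & Q^H(x)&=2\pi\sum_\mu w_\mu|x_\mu|^4,\\
\zeta_\mu&=\sqrt{2\pi w_\mu}\,(F^{-1/2}S^{-1/2}x^2)(y_\mu), & Q^P(x)&=2\pi\langle S^{-1}x^2,x^2\rangle .
\end{align*}
\end{definition}

The first rule has the couplings $J^\mu_{ij}\propto\eta_i^\mu\cdot\eta_j^\mu$ of \cite{BCMT}. The second has two real place cells per anchor, and its quartic is a small correction of the first. Both give localized, nearly Gaussian place fields (Proposition \ref{prop:geo}).

To compare positions, we reward the overlap with $\phi\in\X$ through a nondecreasing Lipschitz function $u$, and set
\[
\mathcal A_u(\phi)=\frac1N\ln\sum_\sigma\exp\big(N[\beta Q(x)+u(x\cdot\phi)]\big).
\]
A linear $u$ is an external cue at the position of $\phi$. A steep ramp penalizes the configurations that do not retrieve that position.

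\begin{theorem}[Flat free energy]\label{thm:flat}
There is an absolute constant $\ell_0$ with the following property. Fix any $\alpha,\beta,\tau>0$ and any nondecreasing Lipschitz $u$. There are $c,N_0>0$ such that, for $N\ge N_0$ and every $\ell_0$-regular surface with $A\le\alpha N^3$, the projection rule satisfies
\[
\sup_{\phi,\phi'\in\X}|\mathcal A_u(\phi)-\mathcal A_u(\phi')|\le\tau
\]
with probability at least $1-e^{-cN}$.
\end{theorem}

No replica symmetry is assumed, and the curvature need not tend to zero with $N$.

\subsection{From holding a position to integrating a path}

For a velocity $v\in\R^3$, let each place cell excite the cells ahead of it and inhibit those behind:
\[
\Omega_{\mu\nu}(v)=c_*\,v\cdot(y_\mu-y_\nu)\,\big(1-d(y_\mu,y_\nu)\big)_+,\qquad
c_*=16\Big/\int_0^1(1-t)\,t^3e^{-t^2/2}\,dt .
\]
This is an antisymmetric form, in the spirit of \cite{Zhang}, of the navigation couplings of \cite{BCMT}. It defines a cubic map $b_v:V\to V$ by
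\[
b_v(x)\cdot x'=\sum_{\mu,\nu}w_\mu w_\nu\,\Omega_{\mu\nu}(v)\,|x_\nu|^2\,(x_\mu\cdot x'_\mu).
\]
Each grid cell is updated at rate one. It takes the value $\pm1$ with probability $\frac12(1\pm\tanh\beta h_i)$, where
\begin{equation}\label{eq:field}
h_i=\frac N2\Big[Q\big(x|_{\sigma_i=1}\big)-Q\big(x|_{\sigma_i=-1}\big)\Big]+\eta_i\cdot b_{v(t)}(x).
\end{equation}
For $v=0$ this is Glauber dynamics for the energy $-NQ$.

Put $\psi(s)=\E[g\tanh(\beta sg)]$, with $g$ standard normal. We assume that retrieval is stable at zero load, that is, that some $r>0$ satisfies
\begin{equation}\label{eq:ret}
r=\psi(4r^3),\qquad 12r^2\psi'(4r^3)<1 .
\end{equation}
This holds for all large $\beta$, because $\psi\to\sqrt{2/\pi}$ in $C^1$ on compact subsets of $(0,\infty)$. We write $v^{\parallel}(y)$ for the projection of $v$ on the tangent plane at $y$.

\begin{theorem}[Recognition and navigation]\label{thm:nav}
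Fix $\beta$ and $r$ satisfying \eqref{eq:ret}. There are $C,c>0$, and for each $\delta\in(0,c]$ there are $\ell,\rho>0$, with the following property. Let $N\ge C$, $1/N\le\alpha\le c$ and $\eps=\alpha^{1/6}$. Let $\M$ be any $\ell$-regular surface with $A\le\alpha N^3$, and use the projection rule. With probability at least $1-e^{-c\eps^2N}$, the tuning curves satisfy both statements below.

(a) For every $\phi\in\X$ some configuration has $\|x-r\phi\|_6\le C\eps$. Flipping a fraction $f$ of the neurons of any configuration changes $x$ by at most $C\sqrt f$ in $L^6$.

(b) Take any $\phi_0\in\X$, any initial configuration with $d_0:=\|x(0)-r\phi_0\|_6\le c$, and any measurable input with $|v(t)|\le\bar v\le c$. With probability at least $1-e^{-c\eps^2N}$ over the updates, there is a Lipschitz path $\phi(t)\in\X$ starting at $\phi_0$, with position $y(t)\in\M$, such that for $t\le e^{c\eps^2N}$
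\begin{align}
\|x(t)-r\phi(t)\|_6&\le C(\eps+\bar v+d_0e^{-ct}),\label{eq:bump}\\
|\dot y(t)-v(t)^{\parallel}(y(t))|&\le\delta\bar v+C(\eps+\bar v^2+d_0e^{-ct})\quad\text{a.e.}\label{eq:vel}
\end{align}
The same holds for the Hebb rule, with $C\delta$ added to the right sides of \eqref{eq:bump} and \eqref{eq:vel}.
\end{theorem}

On $V$ the $L^6$ norm controls the supremum norm. Thus \eqref{eq:bump} says that all $K$ overlaps are close to those of a single bump. For the projection rule at rest, \eqref{eq:vel} bounds the drift by $C\alpha^{1/6}$ after a transient. In particular, the drift vanishes in the limit whenever $A=o(N^3)$.

\begin{corollary}[Path integration]
In Theorem \ref{thm:nav}(b), with the projection rule, let $v=\dot\gamma$ for a path $\gamma$ on $\M$ with $\gamma(0)=y(0)$. Then, on the same event and for the same times,
\[
d(y(t),\gamma(t))\le e^{\bar vt/\ell}\big[Cd_0+t(\delta\bar v+C\bar v^2+C\eps)\big].
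\]
\end{corollary}
\begin{proof}
The path $\gamma$ is an integral curve of $v(t)^\parallel$, whose covariant derivative has norm at most $\bar v/\ell$. Apply Gronwall's inequality to \eqref{eq:vel}.
\end{proof}

The order $N^3$ is the best possible for these tuning curves. Say that a network \emph{holds} $\M$ if, in every pattern $\sigma_i=\mathrm{sign}(\eta_i\cdot\phi)$ with $\phi\in\X$, at least three quarters of the neurons satisfy $\sigma_ih_i>0$.

\begin{theorem}[Optimal order]\label{thm:opt}
There are absolute constants $\ell_0,c,C>0$ such that the following statements hold for $\ell_0$-regular surfaces, with probability tending to one as $N\to\infty$.

(a) If $A\le cN^3$, the projection rule with $v=0$ holds $\M$.

(b) If $p\ge2$ and $A\ge CN^{p-1}$, then $\M$ is held by no network in which each $h_i$ is a polynomial of degree at most $p-1$ in the other neurons.
\end{theorem}

Part (b) does not restrict specially designed codes, which can cover larger flat domains \cite{SF}.

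Four-body interactions also suffice to produce every topology in higher dimension. Take a graph on $K$ vertices. Let $V=\R^K$, with independent standard normal $\eta_i^\mu$. Attach a place cell $\zeta_\mu=x_\mu^2$ to each vertex and a cell $\zeta_{\mu\nu}=\sqrt2\,x_\mu x_\nu$ to each edge. Let $\X$ be the set of unit vectors supported on cliques. Then $Q\le|x|^4$, with equality on $\X$, a construction in the spirit of Motzkin and Straus \cite{MS}. As $\phi$ ranges over $\X$, the activities $(\phi_\mu^2)_\mu$ are the barycentric coordinates of the points of the clique complex. After one barycentric subdivision, every finite simplicial complex is a clique complex.

\begin{theorem}[Arbitrary topology]\label{thm:top}
For graphs of degree at most $\Delta$ with $K\le\alpha N^3$, the conclusion of Theorem \ref{thm:flat} holds. Suppose also that \eqref{eq:ret} holds, $v=0$, $N\ge C$, $1/N\le\alpha\le c$ and $d_0\le c$. Then, with the probabilities and for the times of Theorem \ref{thm:nav}(b),
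\begin{align*}
\min_{\phi\in\X}\|x(t)-r\phi\|_6&\le C\min\big\{(d_0+\eps)^{1/3},\ \eps^{1/3}+(1+t)^{-1/2}\big\},\\
\|x(t)-r\phi_0\|_6&\le C(1+t)(d_0+\eps)^{1/3}.
\end{align*}
Here the constants may also depend on $\Delta$.
\end{theorem}

\section{Conclusions}

Coupling place cells to pairs of grid cells raises the storable area to order $N^3$. It also removes the need for a symmetric environment. The invariance that makes the attractor continuous belongs to the Gaussian law of the tuning curves, and the quartic energy selects the surface within it.

Several questions remain open. At fixed $\alpha>0$ we prove that the free energy is flat, but only that the drift is small. We do not determine the critical load. Our bounds are too coarse to give the law of the accumulated error, which \cite{BCMT} studied numerically. The proofs use Gaussian charts throughout and do not cover charts of unit length.

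\section*{Appendix Zero: The charts and their geometry}

The probabilistic arguments use only the following structure.

\begin{definition}[Local network]
Let $V$ be a finite-dimensional space of $L^2$ sections of a Euclidean bundle of rank at most two, over a measure space of mass $A$. The space is $\Lambda$-local if the orthogonal projection $P$ onto it satisfies $\|Pf\|_{q'}\le\Lambda\|f\|_q$ for $1\le q\le q'\le\infty$. A four-linear form $T$ on $V$ is $\Lambda$-local if
\[
|T(x_1,x_2,x_3,x_4)|\le\Lambda\prod_j\|x_j\|_{q_j}\quad\text{whenever}\quad\sum_j1/q_j=1 .
\]
A $\Lambda$-local network consists of such a space, a quartic $Q(x)=T(x,x,x,x)$ with $T$ symmetric and $\Lambda$-local, and a drive $b_v(x)\cdot x'=\sum_{j=1}^3v_jT_j(x,x,x,x')$ with $\Lambda$-local $T_j$ and $b_v(x)\cdot x=0$.
\end{definition}

In a local network $\|x\|_\infty\le\Lambda\|x\|_6\le\Lambda^2|x|$, and for each choice of $j$,
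\begin{equation}\label{eq:holder}
|T(x_1,x_2,x_3,x_4)|\le\Lambda\,|x_j|\prod_{l\ne j}\|x_l\|_6 .
\end{equation}
The graph network is $(\Delta+1)$-local by H\"older's inequality, and has $\|\phi\|_1\le\Delta+1$ on $\X$.

In the rest of this appendix constants are absolute. The symbol $o(1)$ denotes a quantity that tends to zero as $\ell\to\infty$ and $\rho\to0$, uniformly over surfaces, bundles, anchors and base points.

\begin{proposition}\label{prop:geo}
For large $\ell$ and small $\rho$, the following hold for coherent states $\phi$ at $y$ and $\phi'$ at $y'$.

(i) Both rules give $\Lambda$-local networks, and the form of $Q^H-Q^P$ is $o(1)$-local. Moreover $\|\phi\|_1\le\Lambda$ and $|\phi\cdot\phi'|\le\Lambda e^{-cd(y,y')}$. For both rules,
\[
|\zeta_\mu(\phi)|/\sqrt{2\pi w_\mu}=\pi^{-1}e^{-d(y,y_\mu)^2}+o(1)\,e^{-cd(y,y_\mu)} .
\]

(ii) $Q^P(x)\le|x|^4$ on $V$, and $Q^P=1$ on $\X$.

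(iii) $\X$ is a smooth submanifold of $V$ with reach at least $c$. The position map $\X\to\M$ is a circle bundle with uniformly bounded differential.

(iv) $\nabla Q^P(\phi)=4\phi$. The Hessian $\nabla^2Q^P(\phi)$ equals $12$ on $\R\phi$, equals $4$ on $T_\phi\X$, and is at most $3$ on the orthogonal complement of these spaces.

(v) The differential of the position map sends the tangential part of $\frac14b_v(\phi)$ to $v^\parallel(y)+o(1)|v|$.
\end{proposition}

We first describe the flat limit. Near $y$ the surface is a graph over a disc of radius $\ell/2$ in its tangent plane. On every fixed disc the metric tends to the Euclidean one in $C^1$. Solving the Beltrami equation gives a holomorphic coordinate $z$ centered at $y$ and $C^1$-close to the identity. In this coordinate the metric is $e^{2\omega}|dz|^2$, with $\omega\to0$. The Gauss curvature satisfies $|\kappa|\le\ell^{-2}$ and $\Delta\omega=-\kappa e^{2\omega}$, so $\omega\to0$ in $C^1$ on fixed discs.

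The curvature of $\mathcal L$ is the area form times $2\pi\lceil A/\pi\rceil/A=2+o(1)$. Solving a Poisson equation therefore gives a holomorphic frame of squared length $e^{-\Phi}$, with $\Phi\to|z|^2$ in $C^2$ on fixed discs. In particular, holomorphic sections of $\mathcal L$ and $\mathcal L^2$ obey the mean value inequality
\begin{equation}\label{eq:mean}
|f(y)|\le C\int_{d(y,y')\le1}|f(y')|\,dy' .
\end{equation}
A ball of radius $R$ has area at most $\pi R^2e^{R/\ell}$. Hence any fixed exponential $e^{-cd(y,\cdot)}$ has uniformly integrable tails when $\ell$ is large.

Let $P_1,P_2$ be the orthogonal projections onto $V,V_2$, and use the same symbols for their kernels. The next lemma follows standard $\bar\partial$ arguments \cite{Del,Ber}. We include the proof because we need uniformity in the genus.

\begin{lemma}\label{lem:berg}
For $j=1,2$ we have $|P_j(y,y')|\le Ce^{-3cd(y,y')}$. In the frames above, $P_j(z,z')\to\frac j\pi e^{jz\bar z'}$ uniformly on bounded sets.
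\end{lemma}
\begin{proof}
The curvature of $\mathcal L^j\otimes T\M$ is $2j+o(1)$ times the area form. The Bochner--Kodaira inequality thus gives $\|\xi\|_2\le C\|\bar\partial^*\xi\|_2$ for $\mathcal L^j$-valued $(0,1)$-forms $\xi$. For a smooth section $f$, write $g=f-P_jf=\bar\partial^*\xi$. If $\chi$ is a real $s$-Lipschitz function, then
\begin{align*}
\|e^\chi g\|_2^2&=\langle\bar\partial(e^{2\chi}g),\xi\rangle\le\big(\|e^\chi\bar\partial f\|_2+Cs\|e^\chi g\|_2\big)\|e^\chi\xi\|_2,\\
\|e^\chi\xi\|_2&\le C\|\bar\partial^*(e^\chi\xi)\|_2\le C\|e^\chi g\|_2+Cs\|e^\chi\xi\|_2 .
\end{align*}
For a small absolute $s$ these give
\begin{equation}\label{eq:weight}
\|e^\chi(f-P_jf)\|_2\le C\|e^\chi\bar\partial f\|_2 .
\end{equation}
In the coordinate centered at $y'$, let $f$ be $e^{j\Phi-2\omega}$ times a radial bump of integral one. It is bounded in $C^1$ and reproduces holomorphic sections at $y'$, so $P_jf=P_j(\cdot,y')$. Taking $\chi=s\,d(\cdot,y')$ in \eqref{eq:weight} and using \eqref{eq:mean} proves the decay.

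Along any sequence with $\ell\to\infty$, a subsequence of $P_j(\cdot,z')$ converges locally uniformly to an entire function $k\in L^2(e^{-j|z|^2})$. Let $f$ be a polynomial $q$, cut off smoothly at a large radius. Since $f-P_jf$ is holomorphic near $z'$, \eqref{eq:mean} and \eqref{eq:weight} give
\[
\langle f,P_j(\cdot,z')\rangle=q(z')+O(\|\bar\partial f\|_2).
\]
Pass to the limit and then remove the cutoff. It follows that $k$ reproduces all polynomials at $z'$, so $k(z)=\frac j\pi e^{jz\bar z'}$. Montel's theorem gives local uniformity in both variables.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:geo}]
(i) Locality of $V$ follows from Lemma \ref{lem:berg} and Young's inequality for kernels. Up to a phase, $\phi=P_1(\cdot,y)/\sqrt{P_1(y,y)}$, and $P_1(y,y)=1/\pi+o(1)$. This gives the bounds on $\|\phi\|_1$ and $\phi\cdot\phi'$, and the place fields of the Hebb rule.

For a kernel $U$, let
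\[
[U]=\sup_y\int\big(|U(y,y')|+|U(y',y)|\big)e^{cd(y,y')}\,dy' .
\]
This norm is submultiplicative and bounds the operator norm on every $L^q$. The kernels of $S$ and $F$ are $2\pi P_1(y,y')^2$ and $\sum_\mu w_\mu P_2(y,y_\mu)P_2(y_\mu,y')$. Both are $O(e^{-2cd(y,y')})$, and both have the same flat limit as $P_2$. Hence $[S-P_2]+[F-P_2]=o(1)$. By power series, $S^{-1}$ and $F^{-1/2}S^{-1/2}$ are also within $o(1)$ of $P_2$ in this norm. This gives the place fields of the projection rule.

The forms of $Q^P$ and $Q^H$ are the symmetrizations of $2\pi\,\mathrm{Re}\langle U(x_1x_2),x_3x_4\rangle$, with $U=S^{-1}$ and $U=F$. H\"older's inequality gives their locality and the bound on their difference. For the drive, use $\sum_\nu w_\nu|\Omega_{\mu\nu}|\le C|v|$ together with $(\sum_\mu w_\mu|x_\mu|^q)^{1/q}\le C\|x\|_q$, which follows from \eqref{eq:mean}. Antisymmetry of $\Omega$ gives $b_v(x)\cdot x=0$.

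(ii) The operator $\Pi=m^*S^{-1}m$ is the orthogonal projection onto $(\ker m)^\perp$, and $Q^P(x)=|\Pi(x\otimes x)|^2$. This proves the inequality. The inner product of any tensor with $\phi\otimes\phi$ is a fixed multiple of the value at $y$ of its image under $m$. Hence $\phi\otimes\phi\perp\ker m$, and $Q^P(\phi)=1$.

(iii) In a local frame, let $\phi_z$ be the normalization of $P_1(\cdot,z)$. The map $z\mapsto P_1(\cdot,z)\in V$ is antiholomorphic, with Gram kernel $P_1$. By Lemma \ref{lem:berg} and Cauchy's estimates, $(z,\vartheta)\mapsto e^{i\vartheta}\phi_z$ is uniformly bounded in $C^2$ for $|z|\le1$. Its differential at $z=0$ is within $o(1)$ of an isometry. It is therefore uniformly bi-Lipschitz on a small ball of fixed radius.

Also $\langle e^{i\vartheta}\phi_z,\phi_0\rangle=e^{i\vartheta-|z|^2/2}+o(1)$ on bounded sets, and distant states have small inner products. So every point of $\X$ close enough to $\phi=\phi_0$ lies in the image of that ball. It follows that $\X$ is embedded and that $\mathrm{dist}(\phi'-\phi,T_\phi\X)\le C|\phi'-\phi|^2$ for all $\phi,\phi'\in\X$. This is Federer's criterion for reach at least $1/(2C)$ \cite[Theorem 4.18]{Fed}.

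(iv) The nonnegative function $|x|^4-Q^P(x)$ vanishes on the cone over $\X$. Its gradient vanishes at $\phi$, and its Hessian annihilates $\R\phi\oplus T_\phi\X$. This proves all claims but the last.

The space $\R\phi\oplus T_\phi\X$ is the complex span of $P_1(\cdot,0)$ and $\partial_{\bar z}P_1(\cdot,z)|_{z=0}$. Its complement consists of the sections $f$ that vanish to second order at $y$. For such $f$ we have $\langle f,\phi\rangle=0$, so $Q^P(\phi+f)=1+4|\Pi(\phi\otimes f)|^2+O(|f|^3)$. The Hessian in the direction $f$ is thus
\[
8|\Pi(\phi\otimes f)|^2=(8+o(1))\int 2\pi|\phi(y')|^2|f(y')|^2\,dy' .
\]
In the flat limit $2\pi|\phi|^2$ becomes $2e^{-|z|^2}$. The integral is then diagonal in the monomials $z^k$, with eigenvalues $2^{-k}$. Any sequence of unit sections $f$ as above has a locally uniformly convergent subsequence. Its limit has norm at most one and contains only monomials with $k\ge2$. The tails of the integral are uniformly small because $\phi$ decays. The Hessian is therefore at most $2+o(1)$.

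(v) For a planar vector $e$, put $\tau_e=\frac{d}{ds}\phi_{se}|_{s=0}$. This section is bounded, and $\phi(z)\cdot\tau_e(z)\to\pi^{-1}(z\cdot e)e^{-|z|^2}$ locally uniformly. For unit $v$ and $e$, dominated convergence gives
\[
b_v(\phi)\cdot\tau_e=\frac{c_*}{\pi^2}\iint(1-|z-z'|)_+\,\big(v^\parallel\cdot(z-z')\big)(z\cdot e)\,e^{-|z|^2-|z'|^2}dz\,dz'+o(1).
\]
In the variables $z-z'$ and $(z+z')/2$, the main term equals
\[
\frac{c_*}{4}(v^\parallel\cdot e)\int_0^1(1-t)\,t^3e^{-t^2/2}\,dt=4\,v^\parallel\cdot e .
\]
Also $b_v(\phi)\cdot i\phi=0$. For an orthonormal pair $e_1,e_2$, the vectors $i\phi,\tau_{e_1},\tau_{e_2}$ form a basis of $T_\phi\X$ that is orthonormal up to $o(1)$. The claim follows.
\end{proof}

\section*{Appendix One: The flow equation at supra-linear load}

Define
\[
k_v(x)=\nabla Q(x)+b_v(x),\qquad \Psi(k)=\E[\eta\tanh(\beta\,\eta\cdot k)]=\psi(|k|)\,k/|k| .
\]
We have $|\Psi|\le1$. The first two derivatives of $\Psi$ are bounded in terms of $\beta$ alone.

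\begin{theorem}[Flow equation]\label{thm:closure}
There are $C,c>0$, depending only on $\Lambda$ and $\beta$, with the following property. Take a $\Lambda$-local network with $N\ge C$, $A\le\alpha N^3$ and $1/N\le\alpha\le1$, and put $\eps=\alpha^{1/6}$. With probability at least $1-e^{-c\eps^2N}$, the tuning curves satisfy the following.

Take any initial configuration, any $a_0\in V$ with $|a_0|\le2$, and any measurable input with $|v(t)|\le1$. Put $d_0=\|x(0)-a_0\|_6$. With probability at least $1-e^{-c\eps^2N}$ over the updates, there is a Lipschitz path $a(t)$ starting at $a_0$, with $|a(t)|\le2$, such that for $t\le e^{c\eps^2N}$
\[
\|x(t)-a(t)\|_6\le C(\eps+d_0e^{-t}),\qquad \big|\dot a+a-\Psi(k_{v(t)}(a))\big|\le C(\eps+d_0e^{-t})\quad\text{a.e.}
\]
Every initial configuration admits a choice of $a_0$ with $d_0\le C\eps$.
\end{theorem}

We use five standard tools. For a bounded symmetric subset $\mathcal K$ of a Euclidean space, write $w(\mathcal K)=\E\sup_{k\in\mathcal K}k\cdot g$, with $g$ standard Gaussian, and $\mathrm{rad}(\mathcal K)=\sup_{\mathcal K}|k|$. The first four tools can be found in \cite{Ver}. The fifth is \cite[Theorem 5.5]{Dir} combined with the majorizing measure theorem.
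\begin{enumerate}
\item[(T1)] \emph{Isoperimetry.} If a set has standard Gaussian measure at least $1/2$, its $t$-neighborhood has measure at least $1-e^{-t^2/2}$. In particular, Lipschitz functions concentrate.
\item[(T2)] \emph{Chevet.} For a standard Gaussian matrix $G$ with $N$ columns, $\E\sup_{k\in\mathcal K}|G^{\top}k|\le w(\mathcal K)+\sqrt N\,\mathrm{rad}(\mathcal K)$.
\item[(T3)] \emph{Sudakov.} Every subset of $\mathcal K$ contains an $s$-net of itself with at most $\exp(Cw(\mathcal K)^2/s^2)$ points.
\item[(T4)] \emph{Talagrand's comparison.} If $\E e^{\theta\cdot Y}\le e^{C|\theta|^2}$ for all $\theta$, then $\sup_{\mathcal K}k\cdot Y\le C'(w(\mathcal K)+t\,\mathrm{rad}(\mathcal K))$ with probability at least $1-2e^{-t^2}$.
\item[(T5)] \emph{Quadratic processes.} Suppose $0\in\mathcal K$, $f_0=0$, and $f_k(\eta)-f_{k'}(\eta)$ has subgaussian norm at most $C|k-k'|$. Let $t\ge1$ and $\Gamma=(w(\mathcal K)+t\,\mathrm{rad}(\mathcal K))/\sqrt N$. With probability at least $1-e^{-t^2}$,
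\[
\sup_{k\in\mathcal K}\Big|\frac1N\sum_if_k(\eta_i)^2-\E f_k(\eta)^2\Big|\le C'\big(\Gamma\,\mathrm{rad}(\mathcal K)+\Gamma^2\big).
\]
\end{enumerate}

Let $G:\R^N\to V$ have columns $\eta_i$, so that $x=G\sigma/N$. Let
\[
\B=\{k\in V:\ k\cdot x\le\|x\|_6\ \text{for all }x\in V\}.
\]
The values $\eta(y)$ have bounded variance, so $\E\|\eta\|_q^q\le C_qA$. Consequently $\mathrm{rad}(\B)\le\Lambda$ and $w(\B)=\E\|\eta\|_6\le C\eps\sqrt N$. Note that $\eps^2N\ge N^{2/3}$.

\begin{lemma}\label{lem:basic}
Fix $L\ge1$. With probability at least $1-3e^{-\eps^2N}$:

(a) $\|G\theta\|_6\le C\sqrt N|\theta|$ for all $\theta\in\R^N$. In particular $\|x\|_6\le C$ for all $\sigma$.

(b) $w(G^\top\B)\le C\eps N$.

(c) Uniformly in $k,k'\in L\B$, the empirical means of $(k\cdot\eta_i)^2$, $\tanh^2(k'\cdot\eta_i)$ and $(k\cdot\eta_i)\tanh(k'\cdot\eta_i)$ are within $C_L\eps$ of their expectations.
\end{lemma}
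\begin{proof}
Part (a) follows from (T2) and (T1), and fails with probability at most $e^{-N}$. The function $G\mapsto w(G^\top\B)=\E_g\|Gg\|_6$ is $\Lambda$-Lipschitz for the Hilbert--Schmidt norm, and its mean is at most $\sqrt N\,\E\|\eta\|_6$. This gives (b). For (c), apply (T5) to $f_{(k,k')}(\eta)=k\cdot\eta+\tanh(k'\cdot\eta)$ with $t=\eps\sqrt N$, and expand the square.
\end{proof}

The next lemma is the main step. It holds for all $2^N$ configurations at once, and it shows that the large self-interaction terms in \eqref{eq:field} cancel.

\begin{lemma}\label{lem:field}
With probability at least $1-2e^{-N}$, the following holds for every $\sigma$ and every $|v|\le1$. There are $\bar x\in V$ and $k'\in C\B$ such that
\[
|\bar x|\le2,\qquad\|x-\bar x\|_6\le C\eps,\qquad|k'-k_v(x)|\le C\eps,\qquad|h-G^\top k'|\le C\eps\sqrt N .
\]
Here $C$ depends only on $\Lambda$.
\end{lemma}
\begin{proof}
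By linearity it suffices to treat separately the four cubic maps $k=\nabla Q,b_{e_1},b_{e_2},b_{e_3}$, each with its own contribution $h$ to \eqref{eq:field}. For fixed $\sigma$, the vectors $\eta_i^\perp=\eta_i-\sigma_ix$ are jointly independent of $x$.

\emph{Step 1: typical tuning curves.} Let $k=\nabla Q$ and $\theta_i=\sigma_i\eta_i/\sqrt N$. Expanding $\sigma_ih_i=\frac N2[Q(x)-Q(x-2\theta_i/\sqrt N)]$ gives
\begin{align*}
h_i&=\eta_i^\perp\cdot\nabla Q(x)+\sigma_iR(x,\theta_i),\\
R(x,\theta)&=4Q(x)-12T(x,x,\theta,\theta)+16N^{-1/2}T(x,\theta,\theta,\theta)-8N^{-1}Q(\theta).
\end{align*}
The vector $x^{(i)}=x-\sigma_i\eta_i/N$ is independent of $\eta_i$, and we also have
\[
h_i=4T(x^{(i)},x^{(i)},x^{(i)},\eta_i)+4N^{-2}T(x^{(i)},\eta_i,\eta_i,\eta_i).
\]
In each term, integrate first over the argument that appears once. By \eqref{eq:holder},
\[
\E h_i^2\le C\,\E\|x^{(i)}\|_6^6+CN^{-5}\,\E\|\eta_i\|_6^6\le C\eps^6 .
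\]
Likewise $\E(\eta_i^\perp\cdot\nabla Q(x))^2\le C\eps^6$, so $\E R(x,\theta_i)^2\le C\eps^6$. Let $\mathcal T_\sigma$ be the set of $G$ for which
\[
\|x\|_6\le C\eps,\qquad\max_i\|\theta_i\|_6\le C\eps,\qquad\sum_iR(x,\theta_i)^2\le C\eps^6N .
\]
For large $C$ it has probability at least $1/2$, by Markov's inequality and, for the maximum, by (T1).

\emph{Step 2: decomposition of every configuration.} By (T1), except with probability $2^Ne^{-2N}$, the matrix $G$ lies within Hilbert--Schmidt distance $2\sqrt N$ of every $\mathcal T_\sigma$. For each $\sigma$ we can then write
\[
x=x'+\bar x,\qquad\theta_i=\theta_i'+\bar\theta_i,\qquad|\bar x|\le2,\qquad\sum_i|\bar\theta_i|^2\le4,
\]
where the primed quantities come from a matrix in $\mathcal T_\sigma$.

Expand $R(x,\theta_i)$ multilinearly. A term containing both a primed and a barred argument is $O(\eps)$: use \eqref{eq:holder} with the Euclidean norm on a barred argument. The remaining terms sum to $R(x',\theta_i')+R(\bar x,\bar\theta_i)$, and $R(\bar x,\bar\theta_i)=4Q(\bar x)+O(|\bar\theta_i|)$. Since $4Q(\bar x)=\bar x\cdot\nabla Q(\bar x)$, we obtain
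\begin{equation}\label{eq:split}
h_i=\eta_i^\perp\cdot k(x)+\sigma_i\,\bar x\cdot k(\bar x)+e_i,\qquad|e|\le C\eps\sqrt N .
\end{equation}
For $k=b_{e_j}$, identity \eqref{eq:split} holds with $e=0$, because $x\cdot k(x)$ vanishes identically.

\emph{Step 3: approximation by a deterministic vector.} By \eqref{eq:holder}, $k(\bar x)\in C\B$ and $|k(x)-k(\bar x)|\le C\eps$. By (T3), $C\B$ contains a deterministic $\eps$-net of size at most $e^{C'N}$. Fix $\sigma$ and a net point $k'$. Conditionally on $x$, the vector $(\eta_i^\perp\cdot(k(x)-k'))_i$ is $|k(x)-k'|$ times a standard Gaussian vector of $\sigma^\perp$. A union bound shows that, except with probability $e^{-N}$, its norm is at most $C\sqrt N|k(x)-k'|$ for all $\sigma$, all net points and all four maps.

Choose $k'$ within $\eps$ of $k(\bar x)$. Since $k'\in C\B$,
\[
x\cdot k'=\bar x\cdot k'+x'\cdot k'=\bar x\cdot k(\bar x)+O(\eps).
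\]
Subtracting $\eta_i\cdot k'=\eta_i^\perp\cdot k'+\sigma_i\,x\cdot k'$ from \eqref{eq:split} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:closure}]
Work on the events of Lemmas \ref{lem:basic} and \ref{lem:field}, with $L$ a large constant. The last assertion holds with $a_0=\bar x$. Apply $\tanh$ coordinatewise. Lemma \ref{lem:basic}(c) gives $\|G\tanh(\beta G^\top k')/N-\Psi(k')\|_6\le C\eps$. Combining this with Lemma \ref{lem:basic}(a) and Lemma \ref{lem:field},
\begin{equation}\label{eq:drift}
\big\|G\tanh(\beta h)/N-\Psi(k_v(x))\big\|_6\le C\eps\qquad\text{for all }\sigma\text{ and }|v|\le1 .
\end{equation}
The dynamics satisfies $d\sigma=(-\sigma+\tanh\beta h)\,dt+dM$, where $M$ is a martingale. Thus
\begin{equation}\label{eq:duh}
\sigma(t)=e^{-t}\sigma(0)+\int_0^te^{s-t}\tanh(\beta h(s))\,ds+Y(t),\qquad Y(t)=\int_0^te^{s-t}\,dM(s).
\end{equation}

We claim that $\E e^{\theta\cdot Y(t)}\le e^{C|\theta|^2}$ for every $\theta\in\R^N$. By \eqref{eq:duh}, $|Y_i|\le2$. The coordinates with $|\theta_i|>1$ therefore contribute at most $2|\theta|^2$ to the exponent. For the other coordinates use the exponential supermartingale. Each coordinate jumps by $2$ at rate at most one, and no two jump together. The compensator is hence at most $C\sum_i\theta_i^2\int_0^te^{2(s-t)}ds$. This proves the claim.

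Apply (T4) to $G^\top\B$, using Lemma \ref{lem:basic}(a,b). At each fixed time,
\begin{equation}\label{eq:noise}
\|GY(t)/N\|_6\le C\eps
\end{equation}
except with probability $2e^{-\eps^2N}$. In a time interval of length $\eps^2$, at most $3\eps^2N$ updates occur, except with probability $e^{-\eps^2N}$. In that case \eqref{eq:duh} shows that $Y$ varies by at most $C\eps\sqrt N$ over the interval. A union bound and Lemma \ref{lem:basic}(a) give \eqref{eq:noise} for all $t\le e^{c\eps^2N}$, with the required probability.

Finally set
\[
a(t)=e^{-t}a_0+\int_0^te^{s-t}\,\Psi\big(k_{v(s)}(x(s))\big)\,ds .
\]
Then $|a|\le2$, and \eqref{eq:drift}--\eqref{eq:noise} give $\|x-a\|_6\le d_0e^{-t}+C\eps$. Moreover $\dot a+a=\Psi(k_v(x))$, and $|k_v(x)-k_v(a)|\le C\|x-a\|_6$ by \eqref{eq:holder}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nav}]
Choose $\ell$ and $\rho$ so that every $o(1)$ in Proposition \ref{prop:geo} is at most $\delta$.

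(a) We have $\X\subset\Lambda^2\B$ and $\Psi(4r^3\phi)=r\phi$. Draw the $\sigma_i$ independently, with means $\tanh(4\beta r^3\eta_i\cdot\phi)$. Lemma \ref{lem:basic} and (T4) give $\|x-r\phi\|_6\le C\eps$ with positive probability. The second claim is Lemma \ref{lem:basic}(a).

(b) Apply Theorem \ref{thm:closure} with $a_0=r\phi_0$. Then
\[
\dot a=-a+\Psi\big(\nabla Q^P(a)+b_v(a)\big)+O(\mathcal E),\qquad\mathcal E(t)=\eps+d_0e^{-t}.
\]
For the Hebb rule the same equation holds with $\mathcal E+\delta$ in place of $\mathcal E$, by Proposition \ref{prop:geo}(i).

The vector field $-a+\Psi(\nabla Q^P(a))$ vanishes on $r\X$ and has bounded second derivatives for $|a|\le2$. At $4r^3\phi$, the derivative of $\Psi$ equals $\psi'(4r^3)$ on $\R\phi$ and $1/(4r^2)$ on its orthogonal complement. By Proposition \ref{prop:geo}(iv), the linearization $D_\phi$ of the field at $r\phi$ is symmetric, and:
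\begin{itemize}
\item it equals $12r^2\psi'(4r^3)-1<0$ on $\R\phi$;
\item it vanishes on $T_\phi\X$;
\item it is at most $-1/4$ on the remaining directions.
\end{itemize}

While $a$ is in a small tubular neighborhood of $r\X$, let $r\phi(t)$ be its nearest point and put $n=a-r\phi$. Since $b_v(\phi)\perp\phi$, Taylor's formula gives
\begin{equation}\label{eq:lin}
\dot a=D_\phi n+\tfrac r4\,b_v(\phi)+O(|n|^2+\bar v^2+\mathcal E).
\end{equation}
Hence
\[
\tfrac12\tfrac{d}{dt}|n|^2=n\cdot\dot a\le-c|n|^2+C|n|\,(|n|^2+\bar v+\mathcal E).
\]
We have $n(0)=0$, and $\bar v$ and $\mathcal E$ are small. So $a$ never leaves the neighborhood, and $|n|\le C(\eps+\bar v+d_0e^{-ct})$. This proves \eqref{eq:bump}.

By the bound on the reach, the derivative of the nearest-point map at $a$ is the projection on $T_\phi\X$, up to $O(|n|)$. The vector $D_\phi n$ is normal to $\X$. Thus \eqref{eq:lin} shows that $\dot\phi$ is the tangential part of $\frac14b_v(\phi)$, up to $O(|n|^2+\bar v^2+\mathcal E)$. Proposition \ref{prop:geo}(iii,v) now gives \eqref{eq:vel}. For the Hebb rule, replace $\eps$ by $\eps+\delta$ in these bounds.
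\end{proof}

\begin{proof}[Proof of the dynamical part of Theorem \ref{thm:top}]
For a unit vector $\hat a$, put $q_\mu=\hat a_\mu^2$. Let $n_\mu$ be the $q$-mass of the vertices that are neither equal nor adjacent to $\mu$. Then
\[
U:=1-Q(\hat a)=\sum_\mu q_\mu n_\mu,\qquad|\nabla U|^2=16\Big(\sum_\mu q_\mu n_\mu^2-U^2\Big)\le16U,
\]
where the gradient is taken on the sphere.

Suppose $U\le1/2$. A vertex of largest mass has mass $q_*\ge1/(2\Delta+2)$. Let $\theta$ be the mass outside its closed neighborhood, and let $\lambda$ be the largest product $q_\mu q_\nu$ over distinct nonadjacent vertices. Then
\[
q_*\theta\le U\le2\theta+(\Delta+1)^2\lambda,\qquad\sum_\mu q_\mu n_\mu^2\ge\max(q_*^2\theta,\lambda^{3/2}).
\]
Hence $|\nabla U|^2\ge cU^{3/2}$ for small $U$. The vertices of mass greater than $\sqrt U$ form a clique, and the others have total mass at most $\theta+(\Delta+1)\sqrt U$. So $\mathrm{dist}(\hat a,\X)\le CU^{1/4}$.

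Apply Theorem \ref{thm:closure} with $a_0=r\phi_0$, and write $a=s\hat a$. Recall that $\Psi(k)$ is a positive multiple of $k$. While $U$ and $|s-r|$ are small,
\[
\dot U\le-c|\nabla U|^2+C\mathcal E|\nabla U|\le-c'U^{3/2}+C\mathcal E^2,\qquad\dot s=-s+\psi(4s^3)+O(\sqrt U+\mathcal E).
\]
Initially $U=0$ and $s=r$. Comparison with supersolutions gives
\[
U\le C\min\{(d_0+\eps)^{4/3},\ \eps^{4/3}+(1+t)^{-2}\}.
\]
By \eqref{eq:ret}, $|s-r|^2$ obeys the same bound. Both quantities therefore stay small, and the first claim follows. The field $-a+\Psi(\nabla Q(a))$ is Lipschitz for $|a|\le2$ and vanishes on $r\X$. So $|\dot a|\le C(d_0+\eps)^{1/3}$, which gives the second claim.
\end{proof}

\section*{Appendix Two: The free energy and the storage limit}

\begin{proof}[Proof of Theorem \ref{thm:flat} and of the static part of Theorem \ref{thm:top}]
We use only that the network is local, that $Q\le|x|^4$, and that each $\phi\in\X$ has $|\phi|=Q(\phi)=1$ and $\|\phi\|_1\le\Lambda$. Constants may depend on $\alpha,\beta,u$ and $\Lambda$. Fix a small $s>0$. The plan is to reflect the condensed part of each configuration onto the direction $\phi'$. This does not change the law of $G$, and lowers $Q$ by at most a small error.

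\emph{Step 1: concentration.} By (T1) and (T2), $\max_\sigma\|x\|_6\le C$ except with probability $e^{-N}$. On this set of matrices, \eqref{eq:holder} shows that $G\mapsto\mathcal A_u(\phi';G)$ is $C/\sqrt N$-Lipschitz. Extend it to all $G$ with the same constant and apply (T1). There is a deterministic number $\bar{\mathcal A}(\phi')$ such that
\begin{equation}\label{eq:conc}
\mathbb P\big(|\mathcal A_u(\phi';G)-\bar{\mathcal A}(\phi')|>s\big)\le3e^{-cs^2N}.
\end{equation}

\emph{Step 2: the condensed part.} We have $\E\|\eta\|_\infty\le\Lambda\,\E\|\eta\|_8\le CN^{3/8}$. Argue as in Step 2 of Lemma \ref{lem:field}. Except with probability $e^{-N}$, every configuration has
\[
x=\bar x+x',\qquad|\bar x|\le2,\qquad\|x'\|_\infty\le CN^{-1/8}.
\]
For some $1\le j\le\lceil4/s^2\rceil$, the part of $\bar x$ where $s^{j+1}<|\bar x(y)|\le s^j$ has $L^2$ norm at most $s$. Split $\bar x$ at these two levels and apply $P$ to the three pieces. The top piece lies in
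\[
\mathcal K_j=\{a\in V:\ |a|\le2,\ \|a\|_1\le4\Lambda s^{-j}\}.
\]
This set has width $O_s(N^{3/8})$, so by (T3) it has a deterministic $s$-net of size $e^{o(N)}$. Replace the top piece by a nearby net point $a$. For large $N$ we obtain
\[
x=a+\xi,\qquad\xi=\xi_1+\xi_2,\qquad|\xi_1|\le2s,\qquad\|\xi_2\|_\infty\le Cs^{j+1},\qquad\|\xi\|_6\le C .
\]
For every $f\in\mathcal K_j$ we claim that
\begin{equation}\label{eq:add}
|f\cdot\xi|\le Cs,\qquad|Q(f+\xi)-Q(f)-Q(\xi)|\le Cs .
\end{equation}
The first bound is immediate. For the second, each mixed term has the form $T(f,\xi,\cdot,\cdot)$, with the last two arguments bounded in $L^6$ and in $L^\infty$. Use \eqref{eq:holder} for $\xi_1$, and the exponents $(1,\infty,\infty,\infty)$ for $\xi_2$.

\emph{Step 3: reflection.} Let $\phi,\phi'\in\X$ and put $a'=|a|\phi'$. The vectors $a,a',\phi,\phi'$ all belong to $\mathcal K_j$. If $|a-a'|\ge\sqrt s$, let $O=O_{a,\phi'}$ be the reflection of $V$ that exchanges $a$ and $a'$. Otherwise let $O$ be the identity. In the first case, \eqref{eq:add} gives
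\[
|O\xi-\xi|=2|(a-a')\cdot\xi|/|a-a'|\le C\sqrt s .
\]
So in both cases $|Ox-(a'+\xi)|\le C\sqrt s$. Since $Q(a')=|a|^4\ge Q(a)$ and $a'\cdot\phi'=|a|\ge a\cdot\phi$, \eqref{eq:holder} and \eqref{eq:add} give
\[
Q(Ox)\ge Q(x)-C\sqrt s,\qquad Ox\cdot\phi'\ge x\cdot\phi-C\sqrt s .
\]
Now group the configurations according to $(j,a)$, which takes $e^{o(N)}$ values. Because $u$ is nondecreasing and Lipschitz,
\begin{equation}\label{eq:cmp}
\mathcal A_u(\phi;G)\le\max_{j,a}\mathcal A_u(\phi';O_{a,\phi'}G)+C\sqrt s+o(1).
\end{equation}

\emph{Step 4: uniformity.} Let $\phi'$ range over an $s$-net of $\X$, which has size $e^{o(N)}$. Each $O_{a,\phi'}G$ has the law of $G$. By \eqref{eq:conc}, with probability at least $1-e^{-c_sN}$, all the numbers $\mathcal A_u(\phi';O_{a,\phi'}G)$ are within $2s$ of $\mathcal A_u(\phi';G)$. Then \eqref{eq:cmp} gives $\mathcal A_u(\phi)\le\mathcal A_u(\phi')+C\sqrt s$ for all $\phi\in\X$ and all net points $\phi'$.

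If $\phi''\in\X$ and $|\phi''-\phi'|\le s$, then $|x\cdot(\phi''-\phi')|\le2s+CN^{-1/8}$ for every configuration, by Step 2. So the inequality extends to all $\phi'\in\X$. Choose $s$ with $C\sqrt s\le\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
(a) Fix a large $\lambda$. Put $\sigma_i=\mathrm{sign}(\eta_i\cdot\phi)$ and $t_i=\tanh(\lambda\eta_i\cdot\phi)$. Lemma \ref{lem:basic}(c) gives, uniformly in $\phi$,
\begin{equation}\label{eq:small}
\frac1N\sum_i(\sigma_i-t_i)^2\le\frac1N\sum_i(1-t_i^2)\le C/\lambda+C_\lambda\eps=:s^2 .
\end{equation}
By Lemma \ref{lem:basic}(a,c), $\|x-\sqrt{2/\pi}\,\phi\|_6\le Cs$. So the vector $k'$ of Lemma \ref{lem:field} is within $Cs$ of $c_1\phi$, where $c_1=4(2/\pi)^{3/2}$. Applying Lemma \ref{lem:basic}(c) to $k'-c_1\phi$ gives $|h-c_1G^\top\phi|\le Cs\sqrt N$.

A neuron with $\sigma_ih_i\le0$ has either $|\eta_i\cdot\phi|\le1/\lambda'$ or $|h_i-c_1\eta_i\cdot\phi|\ge c_1/\lambda'$. Neurons of the first kind form a fraction at most $C/\lambda'+C_{\lambda'}\eps$, by \eqref{eq:small} with $\lambda'$ in place of $\lambda$. Those of the second kind form a fraction at most $C(s\lambda')^2$. Choose $\lambda'$ large, then $\lambda$ large, then $\eps$ small.

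(b) We adapt Cover's counting argument \cite{Cov}. Choose coherent states $\phi_1,\dots,\phi_n$ over a maximal $R$-separated subset of $\M$, with $R$ a large absolute constant. Then $n\ge cA$. By Proposition \ref{prop:geo}(i), their Gram matrix has its spectrum in $[0.99,1.01]$. The density of $(\eta_i\cdot\phi_l)_{l\le n}$ is therefore at most $e^{0.011n}$ times that of independent centered Gaussians of variance $1.01$.

Fix $i$ and condition on the other tuning curves. This fixes the $n$ inputs of neuron $i$. Polynomials of degree at most $p-1$ in these inputs form a space of dimension at most $D=N^{p-1}$. For $n\ge D$, Sauer's lemma shows that the set of inputs with $h_i>0$ has at most $(en/D)^D$ possibilities. Independent fair signs agree with a given sign pattern in at least $3n/4$ places with probability at most $e^{-n/8}$. So the probability that some neuron can be aligned in at least $3n/4$ of the patterns is at most
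\[
N\,(en/D)^D\,e^{0.011n-n/8}.
\]
This tends to zero if $n\ge CD$. When no neuron can be so aligned, averaging shows that some pattern has fewer than $3N/4$ aligned neurons.
\end{proof}

\end{document}
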